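# Convex Hull Mechanisms for Nearly Optimal Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sensitivity space of a query is often non-convex, yet the geometric theory of differential privacy works with its convex hull. We bound what this can cost, independently of the query, the dimension, and the error metric. For every sum query in $\mathbb R^d$ and every $\varepsilon$-differentially private mechanism, additive or not, we prove that a single log-concave additive noise is $(e^\varepsilon-1)$-differentially private for the entire convex hull and has no greater worst-case error under any convex loss. The hull therefore determines the optimal error in every norm to within a factor $(e^\varepsilon-1)/\varepsilon$, which tends to $1$ as $\varepsilon\to0$. No factor below $\sinh(\varepsilon)/\varepsilon$ is possible. It follows that the staircase and $K$-norm mechanisms remain nearly optimal, in the norm of the hull, for non-convex sensitivity spaces. It also follows that lower bounds for linear queries on fractional databases transfer to ordinary databases. In the low-privacy regime, by contrast, we show that the optimal error is governed by the intrinsic dimension of the sensitivity space.

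## 1 INTRODUCTION

Many statistics released under differential privacy are sums of vectors, including histograms, marginals, vote totals, and second moments. The noise that such a query requires depends on its *sensitivity space* $K$, the set of changes that one record can cause. This set is often far from convex. It is finite for categorical data, a union of low-dimensional cubes for sparse data, and a set of rank-one matrices for second moments.

The standard response is to pass to the convex hull. Hardt and Talwar [2010] did so by allowing databases with fractional counts, which led to the $K$-norm mechanism and to lower bounds based on volume. They extended those bounds to integer counts for sufficiently small $\varepsilon$. De [2012] pointed out that it was unclear whether a mechanism for integer databases yields a comparable one for fractional databases, and reproved their bound for random queries directly. Later, Awan and Slavković [2021] showed that the hull gives the best mechanism within the $K$-norm family, and Joseph and Yu [2024] built samplers for several practical hulls.

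A second line of work seeks exactly optimal noise. Building on Geng and Viswanath [2014] and Geng et al. [2015], Kulesza et al. [2025] proved that a generalized staircase mechanism is optimal under three conditions: $K$ is convex, error is measured in the $K$-norm, and the mechanism is additive. Melbourne et al. [2026] treat monotone functions of that norm. Kulesza et al. asked what happens without their three conditions, beginning with convexity. Non-convexity is known to help in one and two dimensions [Ghosh et al., 2012, Kulesza et al., 2023, Harrison and Manurangsi, 2025]. One might expect it to help much more in high dimension, where $K$ can be a very thin subset of its hull.

We show that it cannot. For sum queries, we remove all three conditions at the price of replacing $\varepsilon$ by $e^\varepsilon-1$: every private mechanism is then matched, under all convex losses at once, by one log-concave noise calibrated to the hull. At $\varepsilon=0.1$, for instance, the best such noise has error within $5.2\%$ of the optimum, for every sum query and every norm. We know of no earlier comparison between a general sensitivity space and its hull that is independent of the dimension.

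## 2 PRELIMINARIES

**Definition 1** (Differential privacy [Dwork et al., 2006]). *A mechanism $A:\mathcal D\to\mathbb R^d$ is $\varepsilon$-differentially private if $\Pr[A(D)\in S]\le e^\varepsilon\Pr[A(D')\in S]$ for all neighboring datasets $D,D'$ and Borel sets $S$.*

**Definition 2.** *The* sensitivity space *of a query $q:\mathcal D\to\mathbb R^d$ is $K=\{q(D)-q(D'):D,D'\text{ neighboring}\}$.*

The set $K$ is symmetric, and we assume that it is bounded and spans $\mathbb R^d$. We write $P$ for its closed convex hull and $\|\cdot\|_P$ for the norm with unit ball $P$.

A *sum query* has the form $q(D)=\sum_{u\in D}q(u)$, where $D$ ranges over finite multisets of records, of any size. If $U$ is the set of possible vectors $q(u)$, then $K=U\cup-U$ in the add-remove model and $K=U-U$ in the swap model. Our results hold in both.

**Definition 3.** *A noise distribution $\mu$ is $(K,\varepsilon)$-differentially private if $\mu(S)\le e^\varepsilon\mu(S+a)$ for all Borel sets $S$ and all $a\in K$.*

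**Definition 4.** *A noise $W$ is $\lambda$-*smooth *if it has a density $e^{-V}$, where $V$ is convex and $V(y+b)\le V(y)+\lambda\|b\|_P$ for all $y,b\in\mathbb R^d$.*

Smoothness depends on $K$ only through $P$. A $\lambda$-smooth noise $W$ is $(P,\lambda)$-differentially private, and $sW$ is $(\lambda/s)$-smooth for $s>0$. The basic example is the $K$-norm noise of the hull, with density proportional to $e^{-\lambda\|y\|_P}$. Staircase noise and discrete noise are not smooth.

### 2.1 Optimal Error

A *loss* is a convex function $\ell:\mathbb R^d\to[0,\infty)$. The *risk* of a mechanism is
$$\mathcal L(A,\ell)=\sup_D\mathbb E\,\ell(A(D)-q(D)).$$

**Definition 5.** *A mechanism $A$ with $\mathcal L(A,\|\cdot\|_P)<\infty$ is $\varepsilon$-*eligible *if either*

1. *$q$ is a sum query and $A$ is any $\varepsilon$-differentially private mechanism, or*
2. *$q$ is any query and $A$ adds $(K,\varepsilon)$-differentially private noise to $q(D)$.*

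Fix an arbitrary error norm $\|\cdot\|$ and a moment $r\ge1$, and define
$$\mathrm{OPT}_r(K,\varepsilon)=\inf_{A\ \varepsilon\text{-eligible}}\mathcal L(A,\|\cdot\|^r)^{1/r},\qquad H_r(P)=\inf_{W\ 1\text{-smooth}}\big(\mathbb E\|W\|^r\big)^{1/r}.$$

## 3 THEORETICAL RESULTS

### 3.1 Reduction To The Convex Hull

Our main result replaces an arbitrary mechanism by smooth additive noise.

**Theorem 1** (Convex hull theorem). *For every $\varepsilon>0$ and every $\varepsilon$-eligible mechanism $A$, there is an $(e^\varepsilon-1)$-smooth noise $W$ such that*
$$\mathbb E\,\ell(W)\le\mathcal L(A,\ell)\qquad\text{for every loss }\ell.$$

The same $W$ serves all losses, and the comparison has no multiplicative or additive slack. Obvious ways of smoothing a mechanism, such as convolving its output or randomly rounding its input, add error. Our proof instead improves the mechanism first, and then uses the optimality conditions of the improved version.

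Rescaling $W$ restores the original privacy parameter.

**Theorem 2** (The hull determines the error). *For every sensitivity space, error norm, $r\ge1$, and $\varepsilon>0$,*
$$\frac{H_r(P)}{e^\varepsilon-1}\le\mathrm{OPT}_r(K,\varepsilon)\le\frac{H_r(P)}{\varepsilon}.$$
*The upper bound is achieved by adding $W^*/\varepsilon$, where $W^*$ is a $1$-smooth noise that does not depend on $\varepsilon$.*

In particular, we obtain a volume bound that needs no convexity and holds for every $\varepsilon$.

**Corollary 1.** *If the error norm has unit ball $L$, then*
$$\mathrm{OPT}_1(K,\varepsilon)\ge\frac{d}{e^\varepsilon-1}\left(\frac{\operatorname{vol}P}{\operatorname{vol}L}\right)^{1/d}.$$
*When $L=P$, the $K$-norm mechanism and the optimal generalized staircase mechanism for $P$ are both within a factor $(e^\varepsilon-1)/\varepsilon$ of optimal for $K$.*

The next corollary settles the issue raised by De [2012], in the form needed for lower bounds on linear queries. The new mechanism need not agree with the old one on integer inputs.

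**Corollary 2.** *Let $G\in\mathbb R^{d\times n}$, and let $A$ be an $\varepsilon$-differentially private mechanism for $Gx$ on histograms $x\in\mathbb N^n$ in the add-remove model, with finite worst-case expected error. There is a mechanism $A'$ on all of $\mathbb R^n$ such that*
$$\Pr[A'(x)\in S]\le e^{(e^\varepsilon-1)\|x-x'\|_1}\Pr[A'(x')\in S]$$
*for all $x,x',S$, and $\mathcal L(A',\ell)\le\mathcal L(A,\ell)$ for every loss $\ell$.*

Under the Lipschitz notion of privacy studied by Koufogiannis et al. [2015], the privacy parameter does not change at all.

**Corollary 3.** *If $Z$ has finite mean and a log-density that is $\lambda$-Lipschitz in $\|\cdot\|_P$, then some $\lambda$-smooth $W$ has $\mathbb E\,\ell(W)\le\mathbb E\,\ell(Z)$ for every loss $\ell$.*

### 3.2 Tightness And The Low-Privacy Regime

**Theorem 3.** *In every dimension and for every $\varepsilon>0$, Theorems 1 and 2 fail if $e^\varepsilon-1$ is replaced by a number smaller than $\sinh\varepsilon$.*

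The ratio of these two constants is $1+\tanh(\varepsilon/2)$, which is below both $2$ and $1+\varepsilon/2$. We have not closed this gap. Our proof also applies to a one-sided form of privacy, for which $e^\varepsilon-1$ is exactly the best dimension-free constant (Appendix A.4).

For large $\varepsilon$, the hull no longer predicts the error. Call $K$ *$k$-regular* if it carries a probability measure under which every ball of radius $\gamma\le1$ centered in $K$ has mass $\Theta(\gamma^k)$, uniformly. Finite sets are $0$-regular, compact $k$-dimensional smooth manifolds are $k$-regular, and convex bodies are $d$-regular.

**Theorem 4.** *If $K$ is $k$-regular, then $\mathrm{OPT}_1(K,\varepsilon)=\Theta(e^{-\varepsilon/(k+1)})$ as $\varepsilon\to\infty$, with constants depending on $K$ and the error norm.*

For convex $K$, the upper bound is due to Kulesza et al. [2025]. In general it is achieved by a staircase whose steps are sumsets of $K$.

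## 4 CONSTRUCTION

The noise in Theorem 1 is a limit of densities produced by a finite procedure. From now on, let
$$\theta=e^{-\varepsilon},\qquad\lambda_0=e^\varepsilon-1=(1-\theta)/\theta.$$
Let $F\subseteq K\setminus\{0\}$ be a finite set whose convex hull contains the origin in its interior. Put $F_0=F\cup\{0\}$, with weights $\theta_0=1$ and $\theta_a=\theta$ for $a\in F$. For a finitely supported probability mass function $p$ on $\mathbb R^d$ and an exponent $\beta>1$, define
$$w(z)=\sum_{a\in F_0}\big(\theta_a\,p(z-a)\big)^\beta,\qquad\Phi_\beta(p)=\sum_zw(z)^{1/\beta},\qquad\Phi_\infty(p)=\sum_z\max_{a\in F_0}\theta_a\,p(z-a).$$
The quantity $\Phi_\infty(p)-1$ measures how far $p$ is from meeting the privacy constraints $p(z)\ge\theta p(z-a)$. The function $\Phi_\beta$ is a sum of norms, so it is convex and homogeneous of degree one. It tends to $\Phi_\infty$ as $\beta\to\infty$.

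> **Algorithm 1** From discrete noise to log-concave noise.
>
> **Input:** $F$, a finite set $Y\subset\mathbb R^d$, a loss $\ell$, and parameters $\Lambda,\tau>0$, $\beta>1$, $\lambda>\lambda_0$.
>
> 1. Among probability mass functions on $Y$, find the unique minimizer $p$ of
> $$J(p)=\sum_x\ell(x)p(x)+\Lambda\big(\Phi_\beta(p)-1\big)+\tau\sum_xp(x)^2.$$
> 2. Form $\varphi(t)=\log\sum_zw(z)e^{t\cdot z}$ and $\varphi^*(y)=\sup_t\,(t\cdot y-\varphi(t))$.
> 3. **Output** the probability density $g(y)\propto\exp\big(-\lambda\varphi^*(y)/(\beta\varepsilon)\big)$.

Let $X$ be the support of $p$ and let $Q=\operatorname{conv}X+\operatorname{conv}F$. The convex function $\varphi^*$ is bounded on $Q$ and infinite outside it, so $g$ is a log-concave density on $Q$.

Informally, step 1 finds the best nearly private discrete noise. For large $\beta$, steps 2 and 3 take its log-concave envelope and raise it to the power $\lambda/\varepsilon$. The set $Y$ may be very large, and we use the procedure only to prove existence.

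## 5 EXAMPLES

Table 1 shows how much error can be lost by restricting attention to smooth noise for the hull. The entries are closed-form values.

| $\varepsilon$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Factor that always suffices, $(e^\varepsilon-1)/\varepsilon$ | 1.052 | 1.136 | 1.297 | 1.718 | 3.195 |
| Factor that can be necessary, $\sinh(\varepsilon)/\varepsilon$ | 1.002 | 1.010 | 1.042 | 1.175 | 1.813 |

Table 1: The cost of using smooth noise, over all sum queries and norms.

The following examples use the add-remove model.

### 5.1 Sparse Sums And Second Moments

Joseph and Yu [2024] and Kulesza et al. [2025] consider sums of sparse vectors in $[-1,1]^d$ and run their mechanisms on the hull of this non-convex set. By Corollary 1, no private mechanism has expected $\|\cdot\|_P$ error below $d/(e^\varepsilon-1)$, while theirs achieve $d/\varepsilon$ or better.

For the query $\sum_{u\in D}uu^\top$ on unit vectors in $\mathbb R^n$, the hull is the nuclear norm ball, of dimension $d=n(n+1)/2$. The optimal nuclear norm error again lies between $d/(e^\varepsilon-1)$ and $d/\varepsilon$. Here $K$ is $(n-1)$-regular, so as $\varepsilon\to\infty$ the optimum is $\Theta(e^{-\varepsilon/n})$. The best noise for the hull has error $\Theta(e^{-\varepsilon/(d+1)})$.

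### 5.2 A Mismatched Error Norm

Theorem 2 allows lower bounds for discrete data to be proved by calculus. Consider sums of vectors in $\{-1,1\}^d$ under $\ell_1$ error, so that $P$ is the cube.

If $W$ is $1$-smooth, then $\|\nabla V\|_1\le1$ almost everywhere, so the numbers $b_i=\mathbb E|\partial_iV(W)|$ sum to at most $1$. The density of $W_i$ has total variation at most $b_i$ and is therefore bounded by $b_i/2$. Hence $\mathbb E\|W\|_1\ge\sum_i1/(2b_i)\ge d^2/2$. The $K$-norm noise with parameter $1$ is a uniform point of the cube scaled by an independent $\mathrm{Gamma}(d+1)$ variable, and has error $d(d+1)/2$. Thus
$$\frac{d^2}{2(e^\varepsilon-1)}\le\mathrm{OPT}_1\le\frac{d(d+1)}{2\varepsilon}.$$
This gives the leading constant whenever $d\to\infty$ and $\varepsilon\to0$, at any relative rate.

## 6 ANALYSIS OUTLINE

This section proves the central estimates behind Theorem 1. Appendix A contains the remaining proofs.

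### 6.1 A Discrete Optimality Condition

We begin by showing that the mechanism $A$ supplies a good candidate for step 1 of Algorithm 1.

**Lemma 1.** *Let $A$ be $\varepsilon$-eligible. For any $F$, Lipschitz losses $\ell_1,\dots,\ell_k$, and $\delta>0$, there is a finitely supported probability mass function $p^\circ$ with $\Phi_\infty(p^\circ)\le1+\delta$ and $\sum_x\ell_j(x)p^\circ(x)\le\mathcal L(A,\ell_j)+\delta$ for all $j$.*

The proof averages over a large box of datasets, as in the reduction to additive noise of Bhaskara et al. [2012].

For the rest of this section, $p$ is the minimizer in Algorithm 1 and $c=J(p)+\tau$. For $x\in X$ and $a\in F_0$, let
$$f(x,a)=\frac{(\theta_a\,p(x))^\beta}{w(x+a)}\in(0,1].$$
Passing to a minimizer turns a bound on average into a bound at every point. Petridis [2012] uses an extremal choice in a similar way for sumsets.

**Lemma 2.** *For every $x\in X$,*
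$$\ell(x)+\Lambda\Big(\sum_{a\in F_0}\theta_af(x,a)-1\Big)\le c.\tag{1}$$

*Proof.* Regard $J$ as a function of the positive coordinates $p(x)$, $x\in X$. It is differentiable in these coordinates, and by optimality its partial derivatives have a common value $\nu$. Averaging them against $p$ and using Euler's identity for $\Phi_\beta$ gives
$$\nu=\sum_x\ell(x)p(x)+\Lambda\Phi_\beta(p)+2\tau\sum_xp(x)^2\le c+\Lambda.$$
On the other hand,
$$\frac{\partial\Phi_\beta}{\partial p(x)}=\sum_a\theta_af(x,a)^{1-1/\beta}\ge\sum_a\theta_af(x,a),$$
so $\nu\ge\ell(x)+\Lambda\sum_a\theta_af(x,a)$. □

### 6.2 From Finite Differences To A Divergence

Inequality (1) holds only on the finite set $X$. We next extend it to the interior of $Q$. For $t\in\mathbb R^d$, define probability mass functions
$$\rho(x)\propto p(x)^\beta e^{t\cdot x}\ \text{ on }X,\qquad\kappa(a)\propto\theta_a^\beta e^{t\cdot a}\ \text{ on }F_0.$$
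Their convolution is $\pi(z)\propto w(z)e^{t\cdot z}$. It has mean $y=\nabla\varphi(t)$ and positive definite covariance $\Sigma=\nabla^2\varphi(t)$.

We use a standard fact about exponential families [Brown, 1986, Chapter 3]. When the support is finite and affinely spans $\mathbb R^d$, the mean map $\nabla\varphi$ is a diffeomorphism from $\mathbb R^d$ onto the interior of the convex hull of the support, with inverse $\nabla\varphi^*$. We may therefore treat $t$, and everything defined from it, as a smooth function of $y\in\operatorname{int}Q$. This way of parameterizing a Minkowski sum also appears in Gromov [1990].

Let
$$\psi(t)=\log\sum_{a\in F_0}\theta_a^\beta e^{t\cdot a},\qquad v=\nabla\psi(t)=\sum_a\kappa(a)\,a,\qquad m=1-\kappa(0).$$
Then $\rho$ has mean $y-v$, and $\|v\|_P\le m$. The Jacobian of $v$ with respect to $y$ is $\nabla^2\psi(t)\,\Sigma^{-1}$, and $\nabla^2\psi(t)$ is the covariance of $\kappa$. Taking the trace,
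$$\operatorname{div}v=\sum_{a\in F_0}\kappa(a)\,(a-v)^\top\Sigma^{-1}(a-v).\tag{2}$$

**Lemma 3.** *Suppose $\ell$ is $B$-Lipschitz in $\|\cdot\|_P$ and $\Lambda\theta(\lambda-\lambda_0)\ge B$. Then, throughout $\operatorname{int}Q$,*
$$\ell(y)+\Lambda\theta\,(\operatorname{div}v-\lambda m)\le c.\tag{3}$$

*Proof.* The key observation is that, for every $t$,
$$f(x,a)=\frac{\rho(x)\kappa(a)}{\pi(x+a)},$$
because the exponential factors and the normalizers cancel. Fix $a$ and let $s_a(z)=\rho(z-a)/\pi(z)-1$. Then $\mathbb E_\pi s_a=0$, and
$$\sum_x\rho(x)f(x,a)=\kappa(a)\sum_z\frac{\rho(z-a)^2}{\pi(z)}=\kappa(a)\big(1+\mathbb E_\pi s_a^2\big).$$
The distribution $\rho(\cdot-a)$ has mean $y-v+a$, so $\mathbb E_\pi[s_a(z)(z-y)]=a-v$. Taking the inner product with $\Sigma^{-1}(a-v)$ and applying Cauchy–Schwarz gives
$$\mathbb E_\pi s_a^2\ge(a-v)^\top\Sigma^{-1}(a-v).$$
This is the inequality of Hammersley [1950] and Chapman and Robbins [1951]. Since $\theta_a\ge\theta$ for all $a\in F_0$, equation (2) now yields
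$$\sum_x\rho(x)\sum_a\theta_af(x,a)\ \ge\ \sum_a\theta_a\kappa(a)+\theta\operatorname{div}v\ =\ 1+\theta(\operatorname{div}v-\lambda_0m).$$
Average (1) against $\rho$ and apply Jensen's inequality to $\ell$ to obtain
$$\ell(y-v)+\Lambda\theta(\operatorname{div}v-\lambda_0m)\le c.$$
Finally, $\ell(y)-\ell(y-v)\le Bm\le\Lambda\theta(\lambda-\lambda_0)m$. □

### 6.3 Privacy And Error Of The Output

A *test function* is a compactly supported $C^1$ function $\zeta:\mathbb R^d\to[0,1]$, and we write $\partial_a\zeta=a\cdot\nabla\zeta$. Integration by parts shows that a $\lambda$-smooth $W$ satisfies
$$\mathbb E[\partial_a\zeta(W)-\lambda\zeta(W)]\le0\qquad\text{for all }a\in P.\tag{4}$$
This condition is affine in $a$, so it passes from $K$ to $P$. The next lemma bounds both the error of $g$ and its violation of (4).

**Lemma 4.** *Under the assumptions of Lemma 3, for every $a\in F$ and every test function $\zeta$,*
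$$\int\big[\ell+\Lambda\theta(\partial_a\zeta-\lambda\zeta)\big]\,g\ \le\ c+\frac{\Lambda\theta\lambda\log|F_0|}{\beta\varepsilon}.$$

*Proof.* Write $\sigma=\beta\varepsilon$ and $h(t)=\max_{b\in F}t\cdot b\ge0$. On $\operatorname{int}Q$ we have $\nabla g=-(\lambda/\sigma)\,t\,g$.

For $0<s<1$, the polytope $Q_s=\operatorname{conv}X+s\operatorname{conv}F$ lies in $\operatorname{int}Q$. At a boundary point $y$ of $Q_s$ with outer unit normal $n$, we have $y\cdot n=\max_{x\in X}x\cdot n+s\,h(n)$. Since $y-v\in\operatorname{conv}X$, it follows that
$$v\cdot n\ge s\,h(n).$$
Also, $\psi(t)\ge\max\{0,h(t)-\sigma\}$ and the entropy of $\kappa$ is at most $\log|F_0|$. Hence
$$t\cdot v-\sigma m=\sum_b\kappa(b)\log\big(\theta_b^\beta e^{t\cdot b}\big)=\psi(t)+\sum_b\kappa(b)\log\kappa(b)\ge(h(t)-\sigma)_+-\log|F_0|.$$
Define
$$I_s=\int_{\partial Q_s}h(n)\,g+\frac\lambda\sigma\int_{Q_s}(h(t)-\sigma)_+\,g.$$
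The divergence theorem and the two preceding bounds give
$$\int_{Q_s}(\operatorname{div}v-\lambda m)\,g=\int_{\partial Q_s}(v\cdot n)\,g+\frac\lambda\sigma\int_{Q_s}(t\cdot v-\sigma m)\,g\ \ge\ sI_s-\frac\lambda\sigma\log|F_0|.$$
Applied to the vector field $\zeta g\,a$, the divergence theorem gives
$$\int_{Q_s}(\partial_a\zeta-\lambda\zeta)\,g=\int_{\partial Q_s}\zeta\,(a\cdot n)\,g+\frac\lambda\sigma\int_{Q_s}\zeta\,(t\cdot a-\sigma)\,g\ \le\ I_s.$$
Integrating (3) against $g$ over $Q_s$ therefore shows that
$$\int_{Q_s}\big[\ell-c+s\Lambda\theta(\partial_a\zeta-\lambda\zeta)\big]\,g\le\frac{\Lambda\theta\lambda\log|F_0|}{\sigma}.$$
The integrand is bounded, and the sets $Q_s$ exhaust $\operatorname{int}Q$ as $s\to1$. The lemma follows by dominated convergence. □

Two steps remain. A fixed-point argument handles several losses at once, and compactness removes the approximation errors.

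**Lemma 5.** *Let $A$ be $\varepsilon$-eligible. For any $F$, Lipschitz losses $\ell_1,\dots,\ell_k$, and $\delta\in(0,1)$, there is a log-concave density $g$ such that*
$$\int\ell_j\,g\le\mathcal L(A,\ell_j)+\delta\qquad\text{and}\qquad\int(\partial_a\zeta-\lambda_0\zeta)\,g\le\delta$$
*for all $j$, all $a\in F$, and all test functions $\zeta$.*

**Lemma 6.** *Let $(\mu_i)$ be a net of log-concave probability measures with bounded first moments. Suppose $\limsup_i\int(\partial_a\zeta-\lambda\zeta)\,d\mu_i\le0$ for every $a\in K$ and every test function $\zeta$. Then there is a $\lambda$-smooth $W$ with $\mathbb E\,\ell(W)\le\limsup_i\int\ell\,d\mu_i$ for every loss $\ell$.*

*Proof of Theorem 1.* Consider triples consisting of a set $F$, a finite set of Lipschitz losses containing $\|\cdot\|_P$, and a number $\delta\in(0,1)$. Order them by inclusion of the sets and by decreasing $\delta$. The densities from Lemma 5 form a net to which Lemma 6 applies with $\lambda=\lambda_0$. We obtain a $\lambda_0$-smooth $W$ with $\mathbb E\,\ell(W)\le\mathcal L(A,\ell)$ for every Lipschitz loss.

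An arbitrary loss $\ell$ is the increasing limit of the Lipschitz losses $\ell^{(n)}(y)=\inf_x\,(\ell(x)+n\|y-x\|_P)$. Since $\mathbb E\,\ell^{(n)}(W)\le\mathcal L(A,\ell)$ for all $n$, monotone convergence completes the proof. □

## 7 FUTURE DIRECTIONS

The best constant in Theorem 1 lies between $\sinh\varepsilon$ and $e^\varepsilon-1$. We conjecture that it is $\sinh\varepsilon$, so that a single count is the extreme case. By Appendix A.4, a proof would have to use the symmetry of $K$.

Our construction is not efficient, and it would be useful to know when the noise $W^*$ of Theorem 2 can be sampled in polynomial time. The comparison with non-additive mechanisms also uses datasets of unbounded size, which leaves open how large a dataset must be before it takes effect. Finally, does a similar theorem hold for approximate or concentrated differential privacy?

## A ANALYSIS

### A.1 Proof Of Lemma 1

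Let $a_1,\dots,a_n\in K$ and let $R$ be a positive integer. For $h\in\{1,\dots,R\}^n$, write $Th=\sum_ih_ia_i$. We first construct probability measures $M_h$ such that
$$\theta M_h\le M_{h-e_i}\ \text{ whenever }h_i>1,\qquad\int\ell(o-Th)\,dM_h(o)\le\mathcal L(A,\ell)\ \text{ for every loss }\ell.\tag{5}$$
If $A$ adds noise $Z$, take $M_h$ to be the law of $Th+Z$. For a sum query, build a dataset $D_h$ from $n$ blocks of records.

- In the add-remove model, block $i$ has $h_i$ copies of $u$ if $a_i=q(u)$. Otherwise $a_i=-q(u)$ for some $u$, and the block has $R-h_i$ copies of $u$.
- In the swap model, write $a_i=q(u)-q(u')$. Block $i$ has $h_i$ copies of $u$ and $R-h_i$ copies of $u'$.

Then $D_h$ and $D_{h-e_i}$ are neighbors, and $q(D_h)=b+Th$ for a fixed vector $b$. Take $M_h$ to be the law of $A(D_h)-b$.

Now let $F=\{a_1,\dots,a_n\}$ and $R\ge n/\delta$. There are finitely many measures $M_h$, each with a finite first moment. We can therefore push them all forward by one rounding map with finite range, changing the expected value of each Lipschitz loss $\ell_j$ by at most $\delta$. This preserves the first part of (5).

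With the rounded measures, define
$$p^\circ(x)=R^{-n}\sum_hM_h(\{x+Th\}).$$
This mass function has the required losses. Moreover,
$$\theta p^\circ(z-a_i)=R^{-n}\sum_h\theta M_h\big(\{z+T(h-e_i)\}\big).$$
By (5), the terms with $h_i>1$ sum to at most $p^\circ(z)$. The terms with $h_i=1$, summed over all $z$, contribute at most $1/R$. Hence
$$\Phi_\infty(p^\circ)\le1+\sum_i\sum_z\big(\theta p^\circ(z-a_i)-p^\circ(z)\big)_+\le1+n/R\le1+\delta.\qquad\square$$

### A.2 Proofs Of Lemmas 5 and 6

*Proof of Lemma 5.* Let $c_j=\mathcal L(A,\ell_j)$, which is finite, and let $B$ be a common Lipschitz constant for the losses. Choose parameters in the following order.

1. Set $\lambda=\lambda_0+\delta/2$ and $\tau=\delta/4$.
2. Choose $\Lambda$ with $\Lambda\theta\delta/2\ge\max\{B,\,1+\max_jc_j\}$.
3. Take $p^\circ$ from Lemma 1 with accuracy $\delta/(4+4\Lambda)$, and let $Y$ be its support.
4. Choose $\beta$ so large that $\Lambda\big(\Phi_\beta(p^\circ)-\Phi_\infty(p^\circ)\big)+\Lambda\theta\lambda\log|F_0|/(\beta\varepsilon)\le\delta/4$.

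For a probability vector $\alpha\in\mathbb R^k$, run Algorithm 1 with the loss $\ell_\alpha=\sum_j\alpha_j\ell_j$. Let $p_\alpha$ be the minimizer and $g_\alpha$ the output. Since $J(p_\alpha)\le J(p^\circ)$, Lemma 4 gives
$$\int\big[\ell_\alpha+\Lambda\theta(\partial_a\zeta-\lambda\zeta)\big]\,g_\alpha\le\sum_j\alpha_jc_j+\frac\delta4+2\tau+\frac\delta4=\sum_j\alpha_jc_j+\delta.\tag{6}$$
As $\ell_\alpha\ge0$, the choice of $\Lambda$ implies $\int(\partial_a\zeta-\lambda\zeta)\,g_\alpha\le\delta/2$. Because $\lambda-\lambda_0=\delta/2$ and $\zeta\le1$, every $g_\alpha$ satisfies the second conclusion of the lemma.

For the first conclusion, put $z_j(\alpha)=\int\ell_j\,g_\alpha-c_j-\delta$. Taking $\zeta=0$ in (6) shows that $\sum_j\alpha_jz_j(\alpha)\le0$.

We claim that each $z_j$ is continuous. The objective $J$ is jointly continuous in $(\alpha,p)$ and strictly convex in $p$, so $p_\alpha$ is continuous in $\alpha$. Along a sequence $\alpha^{(i)}\to\alpha$ we thus have $w_i\to w$ on the finite set $Y+F_0$. Then $\varphi_i\to\varphi$ pointwise, which gives $\liminf\varphi_i^*\ge\varphi^*$. Also $w_i\ge(1-o(1))w$, which gives $\varphi_i^*\le\varphi^*+o(1)$. So the unnormalized output densities converge pointwise. They vanish outside $\operatorname{conv}(Y+F_0)$ and are uniformly bounded, because $\varphi_i^*\ge-\varphi_i(0)\ge-\log|F_0|$. Dominated convergence proves the claim.

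We finish with the standard argument for the existence of market equilibria. Let $S(\alpha)=\sum_jz_j(\alpha)_+$. By Brouwer's theorem, the map
$$\alpha\mapsto\frac{\alpha+z(\alpha)_+}{1+S(\alpha)}$$
has a fixed point in the simplex. At that point $(z_j)_+=S\alpha_j$, so
$$\sum_j(z_j)_+^2=S\sum_j\alpha_jz_j\le0.$$
Thus $z_j\le0$ for all $j$, and this $g_\alpha$ has both required properties. □

*Proof of Lemma 6.* We use two results of Borell [1974, 1975]. Weak limits of log-concave probability measures are log-concave. A log-concave probability measure that is not supported on a hyperplane has a log-concave density.

The net is tight, so a subnet converges weakly to a log-concave probability measure $\mu$. Losses are continuous and nonnegative, so $\int\ell\,d\mu\le\limsup_i\int\ell\,d\mu_i$. Weak convergence also gives $\int\partial_a\zeta\,d\mu\le\lambda\int\zeta\,d\mu$ for all $a\in K$. By linearity and continuity in $a$, this holds for all $a\in P$.

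Applying it to translates of $\zeta$ shows that $\Gamma(s)=\int\zeta(y+sa)\,d\mu(y)$ satisfies $\Gamma'\le\lambda\Gamma$. Hence $\Gamma(s)\le e^{\lambda s}\Gamma(0)$ for $s\ge0$. As $\zeta$ is arbitrary,
$$\mu(S-b)\le e^{\lambda\|b\|_P}\mu(S)\qquad\text{for all Borel }S\text{ and }b\in\mathbb R^d.\tag{7}$$
In particular $\mu$ has full support, so it has a density $e^{-V}$ with $V$ finite and convex, hence continuous. Inequality (7) then gives $V(y)\le V(y-b)+\lambda\|b\|_P$ for all $y$ and $b$. □

### A.3 Proofs Of Theorem 2 and Corollaries 1, 2, and 3

*Proof of Theorem 2.* Given an $\varepsilon$-eligible $A$, take $W$ from Theorem 1. The noise $\lambda_0W$ is $1$-smooth, so $H_r(P)\le\lambda_0\,\mathcal L(A,\|\cdot\|^r)^{1/r}$. This is the lower bound.

By (4), Lemma 6 applies to a minimizing sequence for $H_r(P)$, so the infimum is attained by some $W^*$. Adding $W^*/\varepsilon$ is $\varepsilon$-eligible and has error $H_r(P)/\varepsilon$. □

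*Proof of Corollary 1.* Let $W$ be $1$-smooth with density $e^{-V}$. For $s\ge0$, let $C_s=\{V\le\min V+s\}$ and $b(s)=(\operatorname{vol}C_s/\operatorname{vol}P)^{1/d}$. Since $C_s+uP\subseteq C_{s+u}$, the Brunn–Minkowski inequality gives $b(s+u)\ge b(s)+u$. Hence $b(s)^{d+1}\ge(d+1)\int_0^sb(u)^d\,du$, and Fubini's theorem yields
$$\int_0^\infty b(s)^{d+1}e^{-s}\,ds\ge(d+1)\int_0^\infty b(s)^de^{-s}\,ds.$$
Among sets of a given volume, a dilate of $L$ minimizes the integral of $\|\cdot\|$. Thus
$$\int_{C_s}\|y\|\,dy\ge\frac d{d+1}\left(\frac{\operatorname{vol}P}{\operatorname{vol}L}\right)^{1/d}b(s)\operatorname{vol}C_s.$$
The density of $W$ is proportional to $\int_0^\infty e^{-s}\mathbf 1_{C_s}\,ds$, so these inequalities give $\mathbb E\|W\|\ge d(\operatorname{vol}P/\operatorname{vol}L)^{1/d}$. Theorem 2 proves the lower bound.

When $L=P$, the $K$-norm mechanism has error $d/\varepsilon$, and the optimal generalized staircase mechanism has no more [Kulesza et al., 2025, Theorem 2 and Corollary 2]. □

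*Proof of Corollary 2.* Here $P$ is the image of the unit $\ell_1$ ball under $G$, so $\|G(x-x')\|_P\le\|x-x'\|_1$. If $G$ has rank $d$, set $A'(x)=Gx+W$ with $W$ from Theorem 1.

Otherwise, append columns of length $\delta$ to reach rank $d$, and answer the new histogram coordinates with independent Laplace noise of scale $1/\varepsilon$. The resulting mechanism is $\varepsilon$-differentially private, and its risk under each Lipschitz loss exceeds that of $A$ by $O(\delta)$. Apply Theorem 1 and take a subsequential weak limit as $\delta\to0$. Inequality (7), for $b$ in the range of $G$, passes to the limit, as do the bounds for Lipschitz losses. General losses follow by monotone convergence. □

*Proof of Corollary 3.* The noise $Z$ is $(P/n,\lambda/n)$-differentially private for every $n$. Theorem 1 gives a noise $W_n$ with no greater expected losses that is $n(e^{\lambda/n}-1)$-smooth with respect to $P$. This parameter tends to $\lambda$, so (4) and Lemma 6 finish the proof. □

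### A.4 Proofs Of Theorems 3 and 4

*Proof of Theorem 3.* For a $\lambda$-smooth $W$, integration by parts gives
$$d=\mathbb E[W\cdot\nabla V(W)]\le\lambda\,\mathbb E\|W\|_P.\tag{8}$$
Take $K=\{\pm e_1,\dots,\pm e_d\}$ and measure error in $\|\cdot\|_P=\|\cdot\|_1$. Independent integer coordinates with probabilities proportional to $\theta^{|z|}$ form a $(K,\varepsilon)$-differentially private noise. Its error is $2d\theta/(1-\theta^2)=d/\sinh\varepsilon$. By (8), no $\lambda$-smooth noise with $\lambda<\sinh\varepsilon$ matches this error, and $H_1(P)\ge d$. □

*Remark (one-sided privacy).* Definitions 3 and 4 make sense for non-symmetric $K$ with $0\in\operatorname{int}P$, where $\|\cdot\|_P$ is now the gauge of $P$. The proof of Theorem 1 for additive noise applies unchanged.

Take $K=\{e_1,\dots,e_d,-\sum_ie_i\}$ and $Z=\sum_{a\in K}N_a\,a$, where the $N_a$ are independent and $\Pr[N_a=j]=(1-\theta)\theta^j$ for $j\ge0$. This noise satisfies Definition 3, and $\mathbb E\|Z\|_P\le(d+1)/(e^\varepsilon-1)$. By (8), a $\lambda$-smooth noise that matches it needs $\lambda\ge\frac d{d+1}(e^\varepsilon-1)$. So in this setting no dimension-free constant smaller than $e^\varepsilon-1$ is possible.

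*Proof of Theorem 4.* Let $L$ be the open unit ball of the error norm, and let $\Delta=\sup_{a\in K}\|a\|$.

For the upper bound, set $\gamma=\theta^{1/(k+1)}$, $S_0=\gamma L$, and $S_{j+1}=S_j+(K\cup\{0\})$. The density proportional to $\sum_{j\ge0}\theta^j\mathbf 1_{S_j}$ is $(K,\varepsilon)$-differentially private, because $S_j+a\subseteq S_{j+1}$ for $a\in K$.

By regularity, $K\cup\{0\}$ is covered by $N=O(\gamma^{-k})$ translates of $\gamma L$. Hence $\operatorname{vol}S_j\le N^j(j+1)^d\operatorname{vol}S_0$. Points of $S_j$ have norm at most $\gamma+j\Delta$, and $\theta N=O(\gamma)$. As $\varepsilon\to\infty$, the error is therefore at most
$$\gamma+\Delta\sum_{j\ge1}j(j+1)^d(\theta N)^j=O(\gamma).$$

For the lower bound, suppose an $\varepsilon$-eligible mechanism has error at most $E>0$. We may assume $E\le\min\{\Delta,1\}/8$. The set $\{a\in K:\|a\|\ge\Delta/2\}$ has positive mass. By regularity, it contains $n=\Omega(E^{-k})$ points $a_1,\dots,a_n$ at mutual distance at least $5E$.

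Use the measures (5) with $R=2$ and $h=(1,\dots,1)$. By Markov's inequality, $M_{h+e_i}$ gives mass at least $1/2$ to the ball of radius $2E$ around $Th+a_i$. So $M_h$ gives each of these balls mass at least $\theta/2$. The balls are disjoint and lie at distance at least $\Delta/4$ from $Th$. Therefore $E\ge n\theta\Delta/8$, which gives $E^{k+1}=\Omega(\theta)$. □
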